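\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}

\title[Total variation error of the QE scheme]
{Total variation error of the quadratic-exponential scheme for the subcritical Heston process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when a trajectory simulated by Andersen's quadratic-exponential scheme can be told apart from a true Heston trajectory. The process is subcritical, with positive initial variance, correlation in $(-1,1)$ and Feller ratio $\nu>0$. For $m$ equally spaced observations of the price and the variance, with spacing at most one and horizon at least one, the total variation error at time step $h$ has exact order $\min(1,mh^{\nu})$ if $\nu<3/2$ and $\nu\neq1$. We also find the exact order for $\nu=1$. For every $\nu$, the error on the whole grid of a fixed interval converges to the probability that the variance reaches zero in this interval. By contrast, for the prices alone at finitely many fixed equally spaced dates, the scheme is of order two in total variation for every $\nu$, and we identify the $h^2$ term of the error.
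\end{abstract}

\maketitle

\section{Introduction}

The Heston process \cite{Hes} is a standard model for an asset with stochastic volatility. The variance $X_t$ and the log-price $Y_t$ satisfy, after rescaling,
\begin{equation}\label{heston}
\left\lbrace
\begin{array}{l}
\mathrm{d}X_t=(a+bX_t)\rd t+2\sqrt{X_t}\rd B_t,\\
\mathrm{d}Y_t=(\alpha+\beta X_t)\rd t+2\sqrt{X_t}\,\bigl(\rho\rd B_t+\sqrt{1-\rho^2}\rd W_t\bigr),
\end{array}\right.
\end{equation}
where $B$ and $W$ are independent Brownian motions. The initial state $(x_0,y_0)$ is deterministic, and we assume throughout that
\begin{equation}\label{hyp}
a>0,\qquad b<0,\qquad |\rho|<1,\qquad x_0>0.
\end{equation}
The Feller ratio is $\nu=a/2$. The first time $\tau_0$ at which $X$ vanishes is almost surely finite if $\nu<1$, and infinite if $\nu\geq1$.

The case $\nu<1$ is frequent in applications, and the continuous-time maximum likelihood estimator of the drift is then no longer defined after $\tau_0$, see \cite{Ov}. Du Roy de Chaumaray \cite{dR} removed this difficulty with a least squares estimator weighted by $1/(X_t+c)$. She tested it on trajectories generated by the quadratic-exponential (QE) scheme of Andersen \cite{And}. The empirical variance was seen to grow for very small $c$, and it was left undecided whether the discretization was responsible. This raises a question about any simulation study of this kind: when may simulated data stand in for Heston data, whatever statistic is computed from them? The relevant quantity is the total variation distance between the two samples. This criterion was used by Hildebrandt \cite{Hil} for the stochastic heat equation.

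Let us recall the scheme. Set $t_s=(e^{bs}-1)/b$, and fix a step $h>0$ and a threshold $\psi_*\in[1,2)$. Andersen's choice is $\psi_*=3/2$. Given $X_0=x$, the variable $Z=X_h/t_h$ is noncentral chi-square with $a$ degrees of freedom and noncentrality $\xi=xe^{bh}/t_h$. Put
\[
\psi=\frac{4\xi+2a}{(\xi+a)^2}.
\]
Given $\wh X_k=x$, the scheme sets $\wh X_{k+1}=t_h\wh Z$. If $\psi\leq\psi_*$, then
\begin{equation}\label{quad}
\wh Z=\bigl(\sqrt{\xi+a-\theta}+\sqrt\theta\,G\bigr)^2,\qquad
\theta=\xi+a-\sqrt{(\xi+a)^2-2\xi-a},
\end{equation}
where $G$ is standard normal. Note that $\theta\in[1/2,2]$. If $\psi>\psi_*$, then $\wh Z=0$ with probability $(\psi-1)/(\psi+1)$, and otherwise $\wh Z$ is exponential with mean $(\xi+a)(\psi+1)/2$. In both cases $\wh Z$ has the same mean and variance as $Z$. With
\[
\alpha'=\alpha-\rho a,\qquad \kappa=\beta-\rho b,\qquad \sigma=2\sqrt{1-\rho^2},
\]
the log-price is updated by
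\begin{equation}\label{logprice}
\wh Y_{k+1}=\wh Y_k+\alpha'h+\rho(\wh X_{k+1}-\wh X_k)+\kappa j_k+\sigma\sqrt{j_k}\,G_k .
\end{equation}
Here $j_k=h(\wh X_k+\wh X_{k+1})/2$, and the $G_k$ are independent standard normal variables, independent of $\wh X$. The scheme starts from $(x_0,y_0)$.

The QE scheme is widely used and serves as a benchmark for new methods, see \cite{AJ}. Andersen proved that it is weakly consistent. Published rates of convergence mostly concern other schemes. For smooth test functions, Alfonsi \cite{Alf} constructed schemes of order two and three for the variance, and Mickel and Neuenkirch \cite{MN} obtained every order below $\min(1,\nu)$ for two Euler-type schemes. Zheng \cite{Zh} proved order two for polynomials when the variance is sampled exactly. Alfonsi and Lombardo \cite{AL} reached arbitrary order for smooth functions, when the variance is sampled exactly or $\nu\geq1/2$. For bounded measurable functions, Altmayer \cite{Alt} obtained order one for a Milstein-type scheme when $\nu>9/2$. To our knowledge, neither weak order two nor a sharp total variation estimate has been established for the QE scheme.

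We give both. For a sample of prices and variances, we find the exact order of the error when $\nu<3/2$, uniformly in the sample size. This range contains all the cases where the variance reaches zero. On a fixed interval, the full simulated trajectory is asymptotically indistinguishable from a true one if and only if $\nu\geq1$. For prices at fixed dates, the boundary causes no loss, and the order is two without any regularity of the payoff.

The proofs use several classical ideas: the step-by-step replacement of Lindeberg and of Talay and Tubaro \cite{TT}, the branching and bridge formulas of Pitman and Yor \cite{PY}, and the conditional normality of the log-price \cite{RT}. The last one was suggested in \cite[Remark 2.2]{AL} as a way to treat irregular payoffs. Iterated Laplace transforms are used to control Euler-type schemes near zero in \cite{MN}. The point specific to the QE scheme is Lemma \ref{Lstep}, which says that its one-step error behaves as $h^3$ times a third derivative, uniformly down to the boundary.

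Section 2 states the results and Section 3 collects the basic estimates. Sections 4, 5 and 6 contain the proofs. Section 7 returns to the experiment of \cite{dR}.

\section{Main results}

The data are recorded every $N\geq1$ steps, at $m\geq1$ dates. We write $\delta=Nh$ for the spacing and $T=m\delta$ for the horizon. With $d_{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, let
\[
d=d_{TV}\Bigl(\mathrm{Law}\,(X_{i\delta},Y_{i\delta})_{1\leq i\leq m},\ \mathrm{Law}\,(\wh X_{iN},\wh Y_{iN})_{1\leq i\leq m}\Bigr).
\]
The notation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants.

\begin{thm}\label{T1}
Assume \eqref{hyp}. There is $h_0>0$ such that the following holds whenever $h\leq h_0$ and $\delta\leq1\leq T$, with constants independent of $h$, $N$ and $m$.
\begin{enumerate}
\item[(i)] If $0<\nu<3/2$ and $\nu\neq1$, then $d\asymp\min(1,mh^{\nu})$.
\item[(ii)] If $\nu=1$, then $d\asymp\min\bigl(1,\,mh,\,T/\log(1/h)\bigr)$.
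\item[(iii)] If $\nu>3/2$, then $d\leq Cmh^{3/2}$. If $\nu=3/2$, then $d\leq Cmh^{3/2}\log(1/h)$.
\end{enumerate}
\end{thm}

In the next statement, $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

\begin{thm}\label{T2}
Assume \eqref{hyp}, fix $T>0$ and let $h\to0$ with $mNh=T$. If $\nu\geq1$, then $d\to0$. If $\nu<1$ and $mh^{\nu}\to\infty$, which holds in particular for $N=1$, then
\begin{equation}\label{limit}
d\longrightarrow\dP(\tau_0\leq T)=\frac{1}{\Gamma(1-\nu)}\,\Gamma\Bigl(1-\nu,\frac{bx_0}{2(1-e^{-bT})}\Bigr).
\end{equation}
\end{thm}

\begin{cor}
Assume \eqref{hyp}. On a fixed interval, the total variation distance between the simulated and the true trajectories on the whole grid tends to zero if and only if the Feller condition $a\geq2$ holds. If $a<2$, $\delta\leq1\leq T$ and $h\to0$, then $d\to0$ if and only if $mh^{a/2}\to0$.
\end{cor}

We now discard the variance. Fix $m\geq1$ and $\delta>0$. Let $R=(Y_{l\delta}-Y_{(l-1)\delta})_{1\leq l\leq m}$ be the vector of returns and let $\wh R$ be its simulated version. Set
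\[
\cD=\bigl\{p\in\dR^m:\ \dE[e^{p\cdot R}]<\infty\bigr\}.
\]

\begin{thm}\label{T3}
Assume \eqref{hyp}. There is a continuous function $g$ on $\dR^m$ with the following property. For every $p\in\cD$ there are $\gamma>0$ and $C$ such that, for $h=\delta/N$ small enough and all Borel functions $f$ with $|f(y)|\leq e^{p\cdot y}$,
\begin{equation}\label{expansion}
\Bigl|\dE[f(\wh R)]-\dE[f(R)]-h^2\int_{\dR^m}f(y)g(y)\rd y\Bigr|\leq Ch^{2+\gamma}.
\end{equation}
For $p=0$, any $\gamma<\min(1,\nu)$ is allowed. In particular,
\[
h^{-2}\,d_{TV}\bigl(\mathrm{Law}\,\wh R,\mathrm{Law}\,R\bigr)\longrightarrow\frac12\int|g(y)|\rd y .
\]
This limit is positive if $m\geq2$, or if $m=1$ and $3x_0\neq(9a-8)\delta$.
\end{thm}

\begin{rem}
The Laplace transform of $g$ is given by \eqref{Q}. Expansion \eqref{expansion} is a second order counterpart of the one of Bally and Talay \cite{BT} for the Euler scheme with smooth coefficients. It shows that Richardson extrapolation from the steps $h$ and $h/2$ has every order below $2+\min(1,\nu)$ for bounded payoffs.
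\end{rem}

\begin{rem}\label{RM}
Suppose that $\beta\neq0$ and put $p_*=-\beta/2$, so that $\exp(p_*(Y_t-\alpha t))$ is a martingale, the discounted price. Andersen's martingale correction subtracts
\[
p_*^{-1}\log\dE\bigl[\exp\bigl(p_*(\wh Y_{k+1}-\wh Y_k-\alpha h)\bigr)\,\big|\,\wh X_k\bigr]
\]
from each increment in \eqref{logprice}. Theorem \ref{T3} also holds for the corrected scheme, with another function $g$. Moreover, $\cD$ contains the vectors $(p_*,\dots,p_*,0,\dots,0)$. Hence both versions have order two for calls, puts and digital options, and for Asian and barrier options monitored at the $m$ dates. This is proved at the end of Section 6.
\end{rem}

\begin{rem}
We do not claim that the bounds of Theorem \ref{T1}(iii) are sharp.
\end{rem}

\section{Technical lemmas}

In Sections 3 to 6, $h$ is small enough, and $c,C$ are positive constants which may change from line to line. Until Section 6 they depend only on the parameters of \eqref{heston}, on $x_0$ and on $\psi_*$. A subscript $x$ indicates a variance started from $x$ instead of $x_0$. We denote by $P$ and $\wh P$ the kernels of $(X_{kh})$ and $(\wh X_k)$, and we put
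\[
e_\lambda(x)=e^{-\lambda x},\qquad \omega(x)=\Bigl(\frac{h}{h+x}\Bigr)^{3/2}\asymp(1+\xi)^{-3/2}.
\]
Recall that
\begin{equation}\label{laplace}
\dE_x[e^{-\lambda X_s}]=(1+2t_s\lambda)^{-\nu}e^{-x\varphi_s(\lambda)},\qquad
\varphi_s(\lambda)=\frac{\lambda e^{bs}}{1+2t_s\lambda}.
\end{equation}
Since $b<0$, we have $t_s\leq s$, $t_s\asymp\min(s,1)$, and $\varphi_s(\lambda)\leq\min(\lambda,1/(2s))$ for $\lambda\geq0$. All the moments of $X_s$ are bounded in $s$.

\begin{lem}\label{Lstep}
There is $\epsilon_0>0$ such that the following holds uniformly in $x\geq0$.
\begin{enumerate}
\item[(i)] For complex $\lambda$ with $|h\lambda|\leq\epsilon_0$,
\[
\frac{\wh Pe_\lambda(x)}{Pe_\lambda(x)}=\exp\Bigl(\frac43(a-1)(t_h\lambda)^3+O\Bigl(\frac{h}{h+x}|h\lambda|^3+|h\lambda|^4\Bigr)\Bigr).
\]
\item[(ii)] $d_{TV}(\wh P(x,\cdot),P(x,\cdot))\leq C\omega(x)$.
\item[(iii)] If $f\in C^3([0,\infty))$ and $h^3|f'''|\leq K_1+K_2\omega$ with $K_1,K_2\geq0$, then
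\[
|\wh Pf(x)-Pf(x)|\leq C\bigl(K_1+K_2\omega(x)\bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
\textit{(i)} Let $E(\lambda)=\log\dE[e^{-\lambda\wh Z}]-\log\dE[e^{-\lambda Z}]$ and $\mu=(a-1)/2$. For large $\xi$, the branch \eqref{quad} is used, $\theta=1-\mu/\xi+O(\xi^{-2})$, and
\[
E(\lambda)=\nu\log(1+2\lambda)-\frac12\log(1+2\theta\lambda)+\frac{\xi\lambda}{1+2\lambda}-\frac{(\xi+a-\theta)\lambda}{1+2\theta\lambda}.
\]
This function is holomorphic and bounded on $|\lambda|\leq1/8$, uniformly in $\xi$. For bounded $\xi$, the variables $Z$ and $\wh Z$ have a uniformly bounded exponential moment, so the same is true on a smaller disc. As two moments are matched, $E$ vanishes to order three at zero. The difference of the third cumulants is bounded, and for large $\xi$ it equals
\[
24(\xi+a-\theta)\theta^2+8\theta^3-24\xi-8a=8(1-a)+O(1/\xi).
\]
Cauchy's estimates, applied to $E(t_h\lambda)$, give (i).

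\textit{(ii)} Put $n(z)=|z-\xi|/\sqrt{1+\xi}$. We prove the stronger bound
\begin{equation}\label{weighted}
\int(1+n(z))^6\,\bigl|\mathrm{Law}\,\wh Z-\mathrm{Law}\,Z\bigr|(\mathrm{d}z)\leq C(1+\xi)^{-3/2}.
\end{equation}
The Laplace transforms at $\pm\epsilon_0/\sqrt{1+\xi}$ show that $e^{\epsilon_0n}$ has bounded expectation under both laws. So we may assume that $r=\sqrt\xi$ is large. Write $\sqrt z=r+y$. The region $|y|>\sqrt r$ contributes $O(e^{-c\sqrt r})$ to \eqref{weighted}. In the remaining region, $n(z)\asymp|y|$.

Let $\mathrm{I}_{\nu-1}$ be the modified Bessel function. The density of $\sqrt Z-r$ is
\[
(r+y)(1+y/r)^{\nu-1}e^{-(r^2+(r+y)^2)/2}\,\mathrm{I}_{\nu-1}\bigl(r(r+y)\bigr).
\]
As $v\to\infty$, we have $\mathrm{I}_{\nu-1}(v)=(2\pi v)^{-1/2}e^v(1+k/v+O(v^{-2}))$ for a constant $k$. For $|y|\leq\sqrt r$, the logarithm of the density is therefore, up to a term independent of $y$,
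\begin{equation}\label{logdens}
-\frac{y^2}{2}+\frac{\mu y}{r}-\frac{\mu y^2}{2r^2}+O\Bigl(\frac{1+|y|^3}{r^3}\Bigr).
\end{equation}
On the other hand, $\wh Z^{1/2}$ is the modulus of a normal variable with mean $r+\mu/r+O(r^{-3})$ and inverse variance $1+\mu/r^2+O(r^{-4})$. Its log-density also has the form \eqref{logdens}. The logarithm of the ratio of the two densities is thus $k_r+O((1+|y|^3)r^{-3})$, where $k_r$ does not depend on $y$. Both laws give mass $1-O(r^{-3})$ to the region, so $k_r=O(r^{-3})$. This proves \eqref{weighted}.

\textit{(iii)} Expand $z\mapsto f(t_hz)$ to order two at $\xi$. The polynomial has the same expectation under both laws. For $z'$ between $z$ and $\xi$, we have $(1+\xi)/(1+z')\leq4(1+n(z))^2$. Hence the remainder is at most
\[
C(1+\xi)^{3/2}(1+n(z))^6\bigl(K_1+K_2\omega(x)\bigr),
\]
and we conclude by \eqref{weighted}.
\end{proof}

\begin{lem}\label{Lsmall}
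\begin{enumerate}
\item[(i)] For $x\geq0$, $k\geq0$ and $0\leq\lambda\leq\epsilon_0/h$,
\[
\bigl|\log\dE_x[e^{-\lambda\wh X_k}]-\log\dE_x[e^{-\lambda X_{kh}}]\bigr|\leq C(h\lambda)^2.
\]
\item[(ii)] For all $s$ and $k$, we have $\dP(X_s\leq r)\leq Cr^\nu$ if $r>0$, and $\dP(\wh X_k\leq r)\leq Cr^\nu$ if $r\geq h$.
\item[(iii)] For $0<r<1$,
\[
\dP\Bigl(\inf_{s\leq T}X_s\leq r\Bigr)\leq C(1+T)\Bigl(\int_r^1s^{-\nu}\rd s\Bigr)^{-1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\textit{(i)} By Lemma \ref{Lstep}(i), $\wh Pe_\lambda$ lies between the two functions $e^{\pm C(h\lambda)^3}Pe_\lambda$, which are multiples of $e_{\varphi_h(\lambda)}$. Since $\wh P$ is positive, this can be iterated. The total error is at most
\[
C\sum_{j\geq0}\bigl(h\varphi_{jh}(\lambda)\bigr)^3\leq C\sum_{j\geq0}\min\bigl(h\lambda,1/(2j)\bigr)^3\leq C(h\lambda)^2.
\]

\textit{(ii)} We have $\dE[e^{-\lambda X_s}]\leq C\lambda^{-\nu}$. This is clear for $s\geq1$. For $s\leq1$, write $(1+2t_s\lambda)^{-1}=e^{-bs}\varphi_s(\lambda)/\lambda$ and use that $v^\nu e^{-x_0v}$ is bounded. It remains to apply (i) and Markov's inequality with $\lambda=\epsilon_0/r$.

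\textit{(iii)} The expectation of $\int_0^{T+1}e^{-X_s/r}\rd s$ is at most $C(1+T)r^\nu$. If $x\leq r\leq s$, then \eqref{laplace} gives $\dE_x[e^{-X_s/r}]\geq c(r/s)^\nu$. We conclude by the strong Markov property at the entrance time in $[0,r]$.
\end{proof}

For $0<r\leq1$, put $\varepsilon(r)=r^{\min(\nu,3/2)}$ if $\nu\neq3/2$, and $\varepsilon(r)=r^{3/2}\log(e/r)$ if $\nu=3/2$. Integrating the bounds of Lemma \ref{Lsmall}(ii), we get, for $\delta\leq1$,
\begin{equation}\label{eps}
\dE[\omega(\wh X_k)]\leq C\varepsilon(h),\qquad
\dE\Bigl[\Bigl(\frac{\delta}{\delta+X_s}\Bigr)^{3/2}\Bigr]\leq C\varepsilon(\delta).
\end{equation}

On a block of length $\delta=Nh$, we write
\[
I=\int_0^\delta X_s\rd s,\qquad J=\frac h2\sum_{k=0}^{N-1}(X_{kh}+X_{(k+1)h}),\qquad \wh J=\sum_{k=0}^{N-1}j_k .
\]

\begin{lem}\label{Ltail}
Let $\delta\leq1$, $x\geq0$ and $\Sigma=\delta(\delta+x)$. For $v\geq h^2$,
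\[
\dP_x(J\leq v)+\dP_x(\wh J\leq v)\leq C\exp\bigl(-c\sqrt{\Sigma/v}\bigr).
\]
The same bound holds for $I$ and all $v>0$.
\end{lem}

\begin{proof}
Let $\epsilon_1$ be small and $0\leq\lambda\leq\epsilon_1/h$. By \eqref{laplace} and Lemma \ref{Lstep}(i), both $Pe_\lambda(x)$ and $\wh Pe_\lambda(x)$ are at most $\exp(-\lambda x-c\lambda h+C(\lambda+\lambda^2)hx)$. Hence
\[
\exp\Bigl(-\lambda\wh X_k+c\lambda kh-C(\lambda+\lambda^2)h\sum_{i<k}\wh X_i\Bigr)
\]
is a supermartingale. If $\wh J\leq v$, there is $k\in[N/2,N]$ with $\wh X_k\leq4v/\delta$. Stopping at the first such index, we obtain
\[
\dP_x(\wh J\leq v)\leq\exp\bigl(-c\lambda(\delta+x)+C\lambda v/\delta+C\lambda^2v\bigr).
\]
We may assume that $v/\Sigma$ is small, so that the first term absorbs the second. Take $\lambda=\epsilon_1/\sqrt v$ and use $\delta+x\geq\sqrt\Sigma$. The proof for $J$ is identical, and letting $h\to0$ gives the bound for $I$.
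\end{proof}

\section{Proof of the upper bounds}

Let $\cN_v$ be the normal law with mean $\kappa v$ and variance $\sigma^2v$. Given $X$, the reduced returns
\[
Y_{i\delta}-Y_{(i-1)\delta}-\alpha'\delta-\rho(X_{i\delta}-X_{(i-1)\delta})
\]
are independent, with laws $\cN_I$ computed on the successive blocks. The same holds for the scheme, with $\wh J$ in place of $I$. Replacing the log-prices by the reduced returns does not change $d$.

We introduce an intermediate model, with the exact chain $(X_{kh})$ and reduced returns of laws $\cN_J$. Lemma \ref{LA} compares it with the scheme, and Lemma \ref{LB} compares it with the Heston process.

\begin{lem}\label{LA}
Let $\delta\leq1$ and start from $x\geq0$. With $G$ an independent standard normal variable, the total variation distance between $(\wh X_N,\kappa\wh J+\sigma\wh J^{1/2}G)$ and $(X_\delta,\kappa J+\sigma J^{1/2}G)$ is at most
\[
C\Bigl(h^2+\omega(x)+\sum_{k=0}^{N-1}(N-k)^{-3/2}\,\dE_x[\omega(\wh X_k)]\Bigr).
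\]
\end{lem}

\begin{proof}
Put $L=((\delta+x)/h)^{1/6}$, $v_0=\Sigma/L\geq h^2$ and $\Lambda=1+1/v_0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a Borel function $f$ with $|f|\leq1$, set
\[
F(x',v)=\chi(v/v_0)\int f(x',y)\,\cN_v(\mathrm{d}y).
\]
Differentiating the normal density gives $|\partial_v^lF|\leq C_l\Lambda^l$. By Lemma \ref{Ltail}, inserting $\chi$ changes each of the two expectations by at most $Ce^{-c\sqrt L}\leq CL^{-9}\leq C\omega(x)$.

We compare $\dE_x[F(\wh X_N,\wh J)]$ and $\dE_x[F(X_\delta,J)]$ by replacing one transition at a time. Consider the transition from $k$ to $k+1$, preceded by QE transitions and followed by $n=N-k-1$ exact ones. Given the past, it contributes $(\wh P-P)\phi(\wh X_k)$, where
\[
\phi(z)=\dE_z\Bigl[F\Bigl(X_{nh},\,v+h\sum_{i=0}^{n-1}X_{ih}+\frac h2X_{nh}\Bigr)\Bigr]
\]
and $v\geq0$ is determined by the past. If $n=0$, the contribution is at most $C\omega(\wh X_k)$ by Lemma \ref{Lstep}(ii). If $n\geq1$, put $s=nh$. We claim that
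\begin{equation}\label{third}
|\phi'''(z)|\leq C(\delta\Lambda)^3+C\bigl(s(s+z)\bigr)^{-3/2}.
\end{equation}

By \eqref{laplace} and the branching property, $(X_{ih})_{1\leq i\leq n}$ under $\dP_z$ is the sum of a copy started from zero and of a Poisson number of independent families. Each family is exponential with mean $2t_h$ at time $h$, and then evolves as the variance process with $a=0$. The Poisson parameter is $ze^{bh}/(2t_h)$. We split the families into two independent groups.

The number of families still positive at time $s$ is Poisson with mean $\ell z$, where $\ell=e^{bs}/(2t_s)\asymp1/s$. The other families affect only the second argument of $F$. Their contribution, together with the term $hX_0=hz$, is the value $U_z$ of a subordinator indexed by $z$. Since $b<0$, we have $\dE[U_1]\leq(n+1)h\leq\delta$. Thus $\phi(z)=\phi_2(z,z)$, where
\[
\phi_2(z_1,z_2)=\sum_{j\geq0}\mathrm{p}_j(\ell z_1)\,\dE[F(\zeta_j,\zeta_j'+U_{z_2})],\qquad \mathrm{p}_j(\mu)=e^{-\mu}\frac{\mu^j}{j!}.
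\]
The pairs $(\zeta_j,\zeta'_j)$ are independent of $U$, and their laws do not depend on $z_1,z_2$.

The generator of $U$ integrates translates of the first derivative against a positive measure of mass $\dE[U_1]$. So each derivative in $z_2$ costs a factor $C\delta\Lambda$. For the Poisson weights, $\sum_j|\mathrm{p}_j^{(l)}(\mu)|\leq2^l$, and the orthogonality relation of the Charlier polynomials reads $\sum_j\mathrm{p}_j^{(l)}(\mu)^2/\mathrm{p}_j(\mu)=l!\,\mu^{-l}$. Hence $\sum_j|\mathrm{p}_j^{(l)}(\mu)|\leq C(1+\mu)^{-l/2}$ for $l\leq3$. It follows that
\[
|\partial_{z_1}^l\partial_{z_2}^{3-l}\phi_2|\leq C\bigl(s(s+z_1)\bigr)^{-l/2}(\delta\Lambda)^{3-l},
\]
which gives \eqref{third}.

Now $h^3(s(s+z))^{-3/2}\leq n^{-3/2}\omega(z)$. By Lemma \ref{Lstep}(iii), the contribution of the transition is at most $C(h\delta\Lambda)^3+Cn^{-3/2}\omega(\wh X_k)$. Finally, since $N\leq L^6$,
\[
N(h\delta\Lambda)^3\leq Ch^2+CNL^{-15}\leq Ch^2+C\omega(x).\qedhere
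\]
\end{proof}

We use the Hellinger distance, defined by $H^2(\mu,\mu')=\int(\sqrt{\mathrm{d}\mu}-\sqrt{\mathrm{d}\mu'})^2$. It dominates $d_{TV}$. Its square is subadditive on products, and is bounded by $2d_{TV}$ and by the chi-square divergence.

\begin{lem}\label{LB}
Let $\delta\leq1$, $x>0$ and $\cG=\sigma(X_{kh},k\leq N)$. The Hellinger distance $H$ between $\cN_J$ and the mixture $\dE_x[\cN_I|\cG]$ satisfies
\[
\dE_x[H^2]\leq CN^{-3}\Bigl(\frac{\delta}{\delta+x}\Bigr)^2(1+x)^8 .
\]
\end{lem}

\begin{proof}
Put $D=I-J$, $\bar D=\dE_x[D|\cG]$ and $\Lambda=1+1/J$. The affine map which standardizes $\cN_J$ sends $\cN_{J+v}$ to the normal law with mean $\kappa v/(\sigma\sqrt J)$ and variance $1+v/J$. For $\Lambda|v|\leq1/2$, Taylor's formula in $L^2(\cN_J)$ therefore gives
\[
\frac{\mathrm{d}\cN_{J+v}}{\mathrm{d}\cN_J}=1+vS+O(\Lambda^2v^2),\qquad \|S\|_{L^2(\cN_J)}\leq C\Lambda .
\]
Let $D'=D\mathbf{1}_{\Lambda|D|\leq1/2}$. Replacing $D$ by $D'$ changes the mixture by at most $16\Lambda^4\dE_x[D^4|\cG]$ in total variation. Moreover, $|\dE_x[D'|\cG]|\leq|\bar D|+2\Lambda\dE_x[D^2|\cG]$. Averaging the expansion over $v=D'$, we obtain
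\begin{equation}\label{hell}
H^2\leq C\Lambda^2\bar D^2+C\Lambda^4\,\dE_x[D^4|\cG].
\end{equation}

Write $D=\sum_{k<N}D_k$, where $D_k$ is the error of the trapezoidal rule on $[kh,(k+1)h]$. Then $\bar D=\sum_{k<N}\bar D_k$ with $\bar D_k=\dE_x[D_k|X_{kh},X_{(k+1)h}]$. The formula for the mean of $X$ shows that $D_k$ and $\bar D_k$ have conditional expectation $O(h^3(1+X_{kh}))$ given the past at time $kh$. For $s\leq1$, the chi-square representation gives
\begin{equation}\label{mom}
\|X_s\|_p\leq C_p(x+s),\qquad \|X_s-x\|_p\leq C_p\bigl(\sqrt{sx}+s(1+x)\bigr).
\end{equation}
Hence $\|D_k\|_8\leq Ch^{3/2}\sqrt{\delta+x}\,(1+x)$.

The variables $\bar D_k$ are smaller. The bridge formula \cite{PY,BK} states that
\[
\dE_x\Bigl[\exp\Bigl(-q\int_0^hX_s\rd s\Bigr)\,\Big|\,X_h=y\Bigr]=\frac{\Psi(\sqrt{b^2/4+2q})}{\Psi(|b|/2)},
\]
where
\[
\Psi(v)=\frac{v}{\sinh vh}\exp\Bigl(-\frac{x+y}{2}\,v\coth vh\Bigr)\,\mathrm{I}_{\nu-1}\Bigl(\frac{v\sqrt{xy}}{\sinh vh}\Bigr).
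\]
Differentiate at $q=0$, and use that $v\,\mathrm{I}'_{\nu-1}(v)/\mathrm{I}_{\nu-1}(v)-v$ is bounded on $(0,\infty)$. The conditional mean of the integral is $h(x+y+\sqrt{xy})/3+O(h^2+h^3(x+y))$. Therefore
\[
\bar D_0=-\frac h6\bigl(\sqrt{X_h}-\sqrt x\bigr)^2+O\bigl(h^2+h^3(x+X_h)\bigr).
\]
We bound $(\sqrt y-\sqrt x)^2$ by $|y-x|$ if $x\leq h$, and by $(y-x)^2/x$ otherwise. Then \eqref{mom} and the Markov property give $\|\bar D_k\|_4\leq Ch^2(1+x)$.

By Burkholder's inequality,
\[
\|D\|_8\leq Ch\sqrt\Sigma\,(1+x),\qquad \|\bar D\|_4\leq C\sqrt N\,h^2(1+x).
\]
Lemma \ref{Ltail} gives $\|\Lambda\mathbf{1}_{J>h^2}\|_8\leq C(1+x)/\Sigma$ and $\dP_x(J\leq h^2)\leq Ch^4/\Sigma^2$. We use \eqref{hell} on $\{J>h^2\}$ and $H^2\leq2$ elsewhere. The Cauchy-Schwarz inequality yields $\dE_x[H^2]\leq C(1+x)^8Nh^4/\Sigma^2$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}]
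Assume first that $\delta\leq1\leq T$. Replace the blocks one at a time. By Lemma \ref{LA} and \eqref{eps}, the scheme and the intermediate model are at distance at most $Cm\varepsilon(h)$.

Given the whole chain $(X_{kh})$, the reduced returns are independent, both in the intermediate model and in the Heston model. The distance $d'$ between these two models is thus at most $\dE[(\sum_{i<m}H_i^2)^{1/2}]$, where $H_i$ refers to the block starting at $i\delta$. Lenglart's inequality \cite{Len} bounds this expectation by three times the same expression with each $H_i^2$ replaced by its conditional expectation at time $i\delta$. Put $w_i=\delta/(\delta+X_{i\delta})$. As $w_i^2(1+X_{i\delta})^8\leq Cw_i^2+\delta^2(1+X_{i\delta})^8$, Lemma \ref{LB} gives
\begin{align*}
d'&\leq CN^{-3/2}\Bigl(\delta\sqrt m+\dE\Bigl[\Bigl(\sum_iw_i^2\Bigr)^{1/2}\Bigr]\Bigr)\\
&\leq CN^{-3/2}\Bigl(\delta\sqrt m+\sum_i\dE[w_i^{3/2}]+\dE\bigl[\max_iw_i^{1/2}\bigr]\Bigr).
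\end{align*}
Each of the three terms is at most $Cm\varepsilon(\delta)$. For the first this follows from $m\delta\geq1$, and for the second from \eqref{eps}. If $\nu\leq1$, the third is at most $1\leq m\varepsilon(\delta)$. If $\nu>1$, Lemma \ref{Lsmall}(iii) bounds it by
\[
CT\sqrt\delta\int_0^\infty\frac{\min(1,r^{\nu-1})}{(\delta+r)^{3/2}}\rd r\leq CT\,\frac{\varepsilon(\delta)}{\delta}.
\]
Since $N^{-3/2}\varepsilon(\delta)\leq\varepsilon(h)$, we conclude that
\begin{equation}\label{up1}
d\leq Cm\varepsilon(h).
\end{equation}

Next we show that, for all $N$ and $T$,
\begin{equation}\label{up2}
d\leq\dP\Bigl(\inf_{s\leq T}X_s\leq h^{1/4}\Bigr)+C(1+T)h^{1/8}.
\end{equation}
Subsampling decreases the distance, so we may take $N=1$ and $m=T/h$. Let $r=h^{1/4}$, and let $A$ be a set of trajectories whose variance coordinates all exceed $r$. By Lemma \ref{Lstep}(ii), its probabilities under the scheme and the intermediate model differ by at most $Cm(h/r)^{3/2}=CTh^{1/8}$. By Lemma \ref{LB}, its probabilities under the intermediate and the Heston models differ by at most
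\[
\Bigl(\sum_{i<m}\dE[H_i^2\mathbf{1}_{X_{ih}>r}]\Bigr)^{1/2}\leq C\sqrt m\,\frac hr=C\sqrt T\,h^{1/4}.
\]
Any set of trajectories is the union of such a set $A$ and of a set of Heston probability at most $\dP(\inf_{s\leq T}X_s\leq r)$. This proves \eqref{up2}.

The upper bounds of Theorem \ref{T1} follow from \eqref{up1} and, for $\nu=1$, from \eqref{up2} and Lemma \ref{Lsmall}(iii). For fixed $T$, \eqref{up2} gives $\limsup d\leq\dP(\tau_0\leq T)$, which is zero if $\nu\geq1$.
\end{proof}

\section{Proof of the lower bounds}

The scheme puts too much mass on a small set $\cB$ near zero. Note that $\psi$ decreases in $\xi$ and equals $2/a$ at $\xi=0$. We distinguish two cases.
\begin{itemize}
\item If $a\psi_*<2$, we take $\cB=\{0\}$ and $\varpi=1$. Then $\dP(X_s\in\cB)=0$.
\item If $a\psi_*\geq2$, then $a>1$ and only \eqref{quad} is used. We take $\cB=[0,\varpi^2t_h]$, where $\varpi\in(0,1]$ will be chosen later. By Lemma \ref{Lsmall}(ii), $\dP(X_s\in\cB)\leq C\varpi^ah^\nu$.
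\end{itemize}
For $k\geq1$, put $v_k=(h/\min(kh,1))^\nu$.

\begin{lem}\label{Lvisit}
Let $M>0$, and let $\cI$ be a finite arithmetic progression of integers with difference $N$. Assume that $k\geq3$ and $x\leq M\min(kh,1)$ for all $k\in\cI$. Then
\[
\dP_x\bigl(\wh X_k\in\cB\text{ for some }k\in\cI\bigr)\geq c_M\,\frac{\varpi\sum_{k\in\cI}v_k}{1+\varpi\sum_{j=1}^{|\cI|}v_{jN}} .
\]
\end{lem}

\begin{proof}
In both cases the definition of the scheme gives $\wh P(z,\cB)\leq C\varpi e^{-cz/h}$ for all $z\geq0$. By Lemma \ref{Lsmall}(i) and \eqref{laplace},
\begin{equation}\label{vup}
\dP_z(\wh X_k\in\cB)\leq C\varpi v_k\qquad(z\geq0,\ k\geq1).
\end{equation}
We also have $\wh P(z,\cB)\geq c\varpi$ for $z\leq\epsilon h$, if $\epsilon$ is a small constant. From any $z\leq Kh$, the interval $[0,\epsilon h]$ is reached in one step with probability bounded below. Hence $\wh P^2(z,\cB)\geq c_K\varpi$ for $z\leq Kh$.

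Let $k\in\cI$ and $\lambda=\epsilon_0/h$. Then
\[
\dP_x(\wh X_{k-2}\leq Kh)\geq\dE_x[e^{-\lambda\wh X_{k-2}}]-e^{-\epsilon_0K/2}\,\dE_x[e^{-\lambda\wh X_{k-2}/2}].
\]
Both expectations are of order $v_k$, by Lemma \ref{Lsmall}(i) and the bound $x\varphi_{(k-2)h}(\lambda)\leq3M/2$. Choosing $K$ large, we get $\dP_x(\wh X_k\in\cB)\geq c_M\varpi v_k$.

Let $V$ be the number of $k\in\cI$ with $\wh X_k\in\cB$. By \eqref{vup} and the Markov property,
\[
\dE_x[V^2]\leq\dE_x[V]\Bigl(1+C\varpi\sum_{j=1}^{|\cI|}v_{jN}\Bigr).
\]
The lemma follows from $\dP_x(V>0)\geq\dE_x[V]^2/\dE_x[V^2]$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T1}]
Take $\cI=\{iN:m/2\leq i\leq m\}$ and $S=\sum_{j=1}^mv_{jN}$. The event that some recorded variance lies in $\cB$ has probability at least $c\varpi mh^\nu/(1+\varpi S)$ under the scheme. Its Heston probability is zero in the first case, and at most $C\varpi^amh^\nu$ in the second. In the second case $a>1$, and we take $\varpi=\epsilon/(1+S)$ with $\epsilon$ a small constant. In both cases,
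\[
d\geq c\,\frac{mh^\nu}{1+S},\qquad S\leq mh^\nu+N^{-\nu}\sum_{1\leq j\leq1/\delta}j^{-\nu}.
\]
The last term is at most $Ch^\nu/\delta\leq Cmh^\nu$ if $\nu<1$, at most $C$ if $\nu>1$, and at most $CN^{-1}\log(1/h)$ if $\nu=1$. Since $mNh=T$, this gives (i) and (ii).
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T2}]
Let $\nu<1$ and $mh^\nu\to\infty$, so that $\delta\to0$. In the second case take $\varpi=(mh^\nu)^{-2/(1+a)}$. In both cases $\varpi mh^\nu\to\infty$, while the Heston probability of a recorded variance in $\cB$ tends to zero. We bound from below the probability of this event under the scheme.

Fix an integer $l$ with $\eta=T/l\leq1$, and put $k_j=\lfloor j\eta/h\rfloor$. Suppose that $\wh X_{k_j}<\eta$. We apply Lemma \ref{Lvisit} from time $k_j$, with $M=2$, to the recorded indices in $[k_j+\eta/(2h),k_{j+1}]$. Both sums in that lemma are of order $(\eta/\delta)(h/\eta)^\nu$, and $\varpi$ times this quantity tends to infinity. So, for small $h$, a visit to $\cB$ is recorded in this window with conditional probability at least $c_0>0$, where $c_0$ does not depend on $l$.

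Let $\wh K_l$ be the number of $j\in\{1,\dots,l-1\}$ with $\wh X_{k_j}<\eta$, and let $K_l$ be the number of those with $X_{j\eta}<\eta$. By the Markov property, the probability that $\wh K_l\geq K$ and that no visit is recorded is at most $(1-c_0)^K$. Applying Lemma \ref{Lsmall}(i) on the successive intervals shows that the joint Laplace transform of $(\wh X_{k_j})_{j<l}$ converges to that of $(X_{j\eta})_{j<l}$. Consequently,
\begin{equation}\label{low}
\liminf d\geq\dP(K_l\geq K)-(1-c_0)^K .
\end{equation}

On $\{\tau_0<T\}$, the process has infinitely many zeros immediately after $\tau_0$, see \cite[Chapter XI]{RY}. The number of intervals $((j-1)\eta,j\eta]$, $j<l$, which contain a zero then tends to infinity with $l$. At the first zero in such an interval, the conditional probability that $X_{j\eta}<\eta$ is at least $\dP(\chi^2_a<1)>0$. By the strong Markov property and comparison with a binomial variable,
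\[
\liminf_{l\to\infty}\dP(K_l\geq K)\geq\dP(\tau_0<T).
\]
Letting $l$ and then $K$ tend to infinity in \eqref{low} gives $\liminf d\geq\dP(\tau_0<T)$.

Finally, $e^{-bs}X_s$ is a squared Bessel process of dimension $a$ evaluated at time $(1-e^{-bs})/b$. The hitting time of zero by this squared Bessel process has the law of $x_0/(2\zeta)$, where $\zeta$ is a standard gamma variable with shape $1-\nu$, see \cite{GY}. This gives $\dP(\tau_0=T)=0$ and the formula in \eqref{limit}.
\end{proof}

\section{Proof of the second order expansion}

Here $m$ and $\delta$ are fixed, and constants may depend on them and on $p$. For complex $\lambda$ and $q$, put $\Theta=1+|\lambda|+|q|$ and
\begin{align*}
A_0(\lambda,q)&=\frac43(a-1)\lambda^3+\frac{aq}{12}(4\lambda-b),\\
A_1(\lambda,q)&=-\frac{q}{12}\bigl(8\lambda^2-4b\lambda+b^2+2q\bigr).
\end{align*}

\begin{lem}\label{Llocal}
If $h\Theta$ is small enough, then for all $x\geq0$,
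\[
\dE_x\bigl[e^{-\lambda\wh X_1-qj_0}\bigr]=e^{\cE(x)}\,\dE_x\bigl[e^{-\lambda X_h-q\int_0^hX_s\rd s}\bigr],
\]
where
\[
\cE(x)=h^3(A_0+A_1x)+O\Bigl(h^3\Theta^5\Bigl(h(1+x)+\frac{h}{h+x}\Bigr)\Bigr).
\]
In particular, $|\cE(x)|\leq Ch^3\Theta^5(1+x)$.
\end{lem}

\begin{proof}
The exact expectation is $\exp(-x\ell(h)-a\int_0^h\ell)$, where $\ell'=q+b\ell-2\ell^2$ and $\ell(0)=\lambda$. If $\wh P$ is replaced by $P$, the left-hand side becomes
\[
\exp\Bigl(-x\Bigl(\frac{qh}2+\varphi_h\Bigl(\lambda+\frac{qh}2\Bigr)\Bigr)-a\int_0^h\varphi_s\Bigl(\lambda+\frac{qh}2\Bigr)\rd s\Bigr).
\]
Expand both exponents in $h$, using $\partial_s\varphi_s=b\varphi_s-2\varphi_s^2$. They agree up to order two. At order three, the second minus the first is
\[
h^3\Bigl(\frac{aq}{12}(4\lambda-b)+A_1x\Bigr).
\]
The coefficients of $1$ and $x$ in both exponents are holomorphic in $h$ and $O(\Theta)$ on a disc of radius $c/\Theta$. So the remainder is $O(h^4\Theta^5(1+x))$. We conclude by Lemma \ref{Lstep}(i) at $\lambda+qh/2$.
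\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\textit{Step 1: transforms.} Let $n=T/h$. For $0\leq k\leq n$, let $\dE^k$ refer to the hybrid model which follows the scheme for $k$ steps and then follows \eqref{heston}. Its variance is denoted by $X$, so that $X_{jh}=\wh X_j$ for $j\leq k$. Let $J_l$ be its integrated variance on $[(l-1)\delta,l\delta]$, computed by the trapezoidal rule before time $kh$ and exactly afterwards. For $z=p+iu\in\mathbb{C}^m$, put $q_l=-\kappa z_l-\sigma^2z_l^2/2$. Given the variance, the expectation of $e^{z\cdot R}$ is
\[
M_z=\exp\sum_{l=1}^m\Bigl(z_l\bigl(\alpha'\delta+\rho(X_{l\delta}-X_{(l-1)\delta})\bigr)-q_lJ_l\Bigr).
\]
We have
\begin{equation}\label{modulus}
|M_z|=M_p\exp\Bigl(-\frac{\sigma^2}2\sum_lu_l^2J_l\Bigr),\qquad M_p^r\leq M_{rp}\quad(r\geq1).
\end{equation}
The Laplace transforms of $R$ and $\wh R$ are $\Phi(z)=\dE^0[M_z]$ and $\wh\Phi(z)=\dE^n[M_z]$.

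Put $q(s)=q_l$ on $((l-1)\delta,l\delta]$ and $z_{m+1}=0$. Let $\lambda=\lambda_z$ be the left-continuous backward solution of
\begin{equation}\label{ric}
-\lambda'=q+b\lambda-2\lambda^2,\qquad \lambda(l\delta)=\lambda(l\delta+)+\rho(z_{l+1}-z_l)\quad(1\leq l\leq m),
\end{equation}
with $\lambda(T+)=0$. We use the affine moment theorem, see \cite[Theorem 3.3]{FM} and \cite[Theorem 2.14]{KM}. It says that, from a positive initial variance, a real exponential moment of $(X,Y)$ is finite exactly when the associated Riccati solution does not explode. The exponential-affine formula then holds for all complex arguments with this real part.

Applied block by block, it shows that $p\in\cD$ if and only if $\lambda_p$ is bounded on $[0,T]$. In particular the convex set $\cD$ is open. For $p\in\cD$, taking real parts in \eqref{ric} gives $\mathrm{Re}\,\lambda_z\geq\lambda_p\geq-C$ by comparison. In reversed time, the derivative of $|\lambda|$ is at most $(b-2\,\mathrm{Re}\,\lambda)|\lambda|+|q|$. Hence
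\begin{equation}\label{Theta}
1+|\lambda_z(s)|+|q(s)|\leq C(1+|u|^2).
\end{equation}
Under the exact dynamics, the factor of $M_z$ which involves the times in $[s,T]$, $s>0$, has conditional expectation proportional to $e^{-\lambda_z(s)X_s}$.

\textit{Step 2: uniform bounds.} For $p\in\cD$, we have $\dE^k[M_p]\leq C$. Indeed, for bounded real $\lambda$ and $q$, Lemma \ref{Llocal} bounds one step of the scheme by $\exp(Ch-(\ell(h)-Ch^3)x)$. We iterate this bound backwards from time $kh$. The coefficients of $-x$ follow the flow of \eqref{ric} with a perturbation $O(h^3)$ at each step. By Gronwall's lemma they stay within $O(h^2)$ of $\lambda_p$, which proves the claim. The same argument, with $q=0$ and the constant solution $\lambda=b/2$, gives $\dE[e^{|b|\wh X_k/2}]\leq C$ for $k\leq n$.

In each block, at least one half is purely simulated or purely exact. Applying Lemma \ref{Ltail} inside this half shows that $J_l\leq v$ has probability at most $Ce^{-c/\sqrt v}$, for $v\geq h^2$. We use this with $v=1/|u_l|$. Choose $r>1$ with $rp\in\cD$, and $r'>r/(r-1)$. By \eqref{modulus} and H\"older's inequality with three factors, any random variable $V$ satisfies
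\begin{equation}\label{holder}
\dE^k|M_zV|\leq Ce^{-c\sqrt{|u|}}\,\bigl(\dE^k|V|^{r'}\bigr)^{1/r'}\qquad(|u|\leq h^{-2}).
\end{equation}
For $k=0$ this holds for all $u$, locally uniformly in $p$. Fix $0<\gamma<\min(1,\nu)/r'$. By Lemma \ref{Lsmall}(ii), the $L^{r'}$ norm of $h/(h+\wh X_k)$ is at most $Ch^\gamma$. If $p$ is close to zero, $r$ can be taken large and $r'$ close to one.

\textit{Step 3: expansion of $\wh\Phi$.} Let $|u|\leq h^{-1/20}$. Denote by $\cE_k$, $A_{0,k}$ and $A_{1,k}$ the quantities of Lemma \ref{Llocal} at $(\lambda((k+1)h),q((k+1)h))$. Then
\begin{equation}\label{telescope}
\dE^{k+1}[M_z]-\dE^k[M_z]=\dE^k\bigl[M_z\bigl(e^{\cE_k(X_{kh})}-1\bigr)\bigr].
\end{equation}
By \eqref{Theta}, $|\cE_k(x)|\leq h^2(1+x)$ for small $h$. Powers of $|u|$ are absorbed by the exponential in \eqref{holder}. Summing over $k$, we get
\begin{equation}\label{sum}
\wh\Phi(z)-\Phi(z)=h^3\sum_{k<n}\dE^k\bigl[M_z(A_{0,k}+A_{1,k}X_{kh})\bigr]+O\bigl(h^{2+\gamma}e^{-c\sqrt{|u|}}\bigr).
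\end{equation}

We now replace $\dE^k$ by $\dE^0$. By \eqref{telescope}, $(\dE^k-\dE^0)[M_z]=O(h^2e^{-c\sqrt{|u|}})$. The same holds for $M_ze^{ihX_{kh}}$, because the extra factor has modulus one and only adds the imaginary jump $-ih$ to $\lambda$. Writing $x=(e^{ihx}-1)/(ih)+O(hx^2)$, we deduce that
\[
(\dE^k-\dE^0)[M_zX_{kh}]=O\bigl(he^{-c\sqrt{|u|}}\bigr).
\]
Differentiating the affine formula with respect to such a jump gives $\dE^0[M_zX_s]=\Phi(z)w(s)$, where
\begin{equation}\label{w}
w'=a+(b-4\lambda)w,\qquad w(0)=x_0 .
\end{equation}
By \eqref{holder} and \eqref{w}, the function $\Phi(z)w$ and its derivative are $O(e^{-c\sqrt{|u|}})$. The Riemann sum in \eqref{sum} can thus be replaced by its integral. With
\begin{equation}\label{Q}
Q(z)=\Phi(z)\int_0^T\bigl(A_0(\lambda(s),q(s))+A_1(\lambda(s),q(s))\,w(s)\bigr)\rd s,
\end{equation}
we obtain
\begin{equation}\label{fourier}
|\wh\Phi(z)-\Phi(z)-h^2Q(z)|\leq Ch^{2+\gamma}e^{-c\sqrt{|u|}}\qquad(|u|\leq h^{-1/20}).
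\end{equation}

\textit{Step 4: inversion.} The functions $\Phi$ and $Q$ are holomorphic on $\cD+i\dR^m$. They are $O(e^{-c\sqrt{|u|}})$, locally uniformly in $p$. By Fourier inversion and a shift of contour, they are the Laplace transforms of continuous functions $g_0$ and $g$ which do not depend on $p$. The function $g_0$ is the density of $R$.

The law of $\wh R$ may have a singular part, so we remove the event $\{\min_lJ_l<h^{1/20}\}$. By Step 2, its contribution to $\dE^n[M_p]$ is smaller than any power of $h$. The remaining part of the law has a continuous density $\wh g$. By \eqref{modulus}, its transform is at most $C\exp(-\sigma^2h^{1/20}|u|^2/2)$ in modulus. The frequencies $|u|>h^{-1/20}$ are therefore negligible to all orders, and \eqref{fourier} yields
\[
\sup_y\ e^{p\cdot y}\,|\wh g(y)-g_0(y)-h^2g(y)|\leq Ch^{2+\gamma}.
\]
Apply this at the $2m$ points obtained by moving one coordinate of $p$ by $\pm\eta$, with $\eta$ so small that the same $r$ can be used. The bound improves to $Ch^{2+\gamma}e^{-\eta\|y\|_\infty}$. Integrating in $y$ proves \eqref{expansion}, including the assertion for $p=0$.

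\textit{Step 5: the function $g$ is not zero.} Let $\tau=l\delta$ with $1\leq l\leq m$. Take $z_1=\dots=z_l=iu$, with the other coordinates zero, and let the real number $u$ tend to $+\infty$. The integrand in \eqref{Q} vanishes after $\tau$. Put $v=\sigma u/2$. On $(0,\tau]$,
\[
q=2v^2+O(u),\qquad \Delta:=\sqrt{b^2+8q}=4v+O(1),\qquad \lambda_\pm:=\frac{b\pm\Delta}{4}=\pm v+O(1).
\]
The solution of \eqref{ric} with $\lambda(\tau)=-i\rho u$ satisfies
\[
\frac{\lambda(s)-\lambda_+}{\lambda(s)-\lambda_-}=\zeta_u\,e^{-\Delta(\tau-s)},\qquad
\zeta_u\longrightarrow\frac{i\rho+\sigma/2}{i\rho-\sigma/2}.
\]
The limit has modulus one and differs from $1$. As $\arg\Delta\to0$, the right-hand side of the first identity stays away from $1$. Hence $|\lambda(s)-\lambda_+|\leq Cue^{-cu(\tau-s)}$.

Equation \eqref{w} reads $w'=a-\Delta w-4(\lambda-\lambda_+)w$. It gives $|w(s)|\leq C(e^{-cus}+1/u)$, and so $\int_0^\tau|\lambda-\lambda_+||w|=O(1/u)$. Integrating the equation, we find
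\[
\Delta\int_0^\tau w(s)\rd s=x_0+a\tau+O(1/u).
\]
Replacing $\lambda$ by $\lambda_+$ in $A_0$ and $A_1$ changes the integral in \eqref{Q} by $O(u^2)$. Since $A_0(\lambda_+,q)=(2a-4/3)v^3+O(u^2)$ and $A_1(\lambda_+,q)=-2v^4+O(u^3)$, we get
\[
\frac{Q(z)}{\Phi(z)}=\frac{v^3}{6}\bigl((9a-8)\tau-3x_0\bigr)+O(u^2).
\]
Here $\Phi(z)\neq0$ by the affine formula. So $g\neq0$ as soon as $3x_0\neq(9a-8)\tau$ for one of the dates $\tau$. As $x_0>0$, this always happens when $m\geq2$.
\end{proof}

\begin{proof}[Proof of Remark \ref{RM}]
Put $\lambda_*=-\rho p_*$ and $q_*=-\kappa p_*-\sigma^2p_*^2/2$. Then
\[
q_*+b\lambda_*-2\lambda_*^2=-\beta p_*-2p_*^2=0.
\]
For $p=(p_*,\dots,p_*,0,\dots,0)$, the solution of \eqref{ric} is thus piecewise constant, and $p\in\cD$. Since $\dE_x[e^{p_*(Y_h-Y_0-\alpha h)}]=1$, the correction equals $\cE_*(\wh X_k)/p_*$, where $\cE_*$ is the function of Lemma \ref{Llocal} at $(\lambda_*,q_*)$.

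The correction depends only on the variance, so \eqref{modulus} remains valid. In block $l$, the function $\cE_k$ is replaced by $\cE_k-z_l\cE_*/p_*$. This has an expansion of the same form, with $\Theta$ replaced by $\Theta+|z|$ and $A_i$ by $A_i-z_lA_i(\lambda_*,q_*)/p_*$. Steps 1 to 4 apply as before. In Step 5, the new terms contribute only $O(u)$ to $Q/\Phi$.
\end{proof}

\section{Consequences for numerical simulations}

The experiment of \cite{dR} on the choice of the weight uses $a=1$, $b=-4$ and $T=50$. For any reasonable $x_0$, the limit \eqref{limit} is then numerically equal to one. Refining the grid therefore does not make the full simulated trajectory close in law to a true one. By Theorem \ref{T1}, a subsample of $m\geq T$ points becomes close to a true one exactly when $m^2h\to0$.

The difference is visible in the design matrix of the weighted least squares estimator. Section 5 shows that, with probability asymptotically at least $\dP(\tau_0\leq T)$, some simulated variances are exactly zero. On this event, the Riemann sum $h\sum_k(\wh X_k+c)^{-1}$ diverges as $c\to0$, whereas it has a finite limit for exactly sampled data. We do not claim that this is the only cause of the growth of the variance reported in \cite{dR}, since replacing integrals by sums also matters when $c$ is small.

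The contrast between our theorems is strongest for small $\nu$. In the long-dated foreign exchange example of \cite{And}, $\nu=1/25$. Reproducing the joint law of $m$ prices and variances, with $\delta\leq1\leq T$, then requires $m^{25}h\to0$. Yet the bias for any bounded payoff depending on the prices at fixed equally spaced dates is $O(h^2)$.

\end{document}
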